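\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Half}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\bs}{\mathbf s}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\up}{{\uparrow}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TLR}{\mathsf{TLR}}
\newcommand{\ELR}{\mathsf{ELR}}
\newcommand{\trap}{%
 \draw[thick] (0,3)--(0,0)--(3,0)--(3,3);
 \foreach \h in {2.4,1.05,0.44,0.17,0.05} \draw[thick] (0,\h)--(2,\h);
 \foreach \h in {1.6,0.68,0.28,0.1} \draw[thick] (1,\h)--(3,\h);
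 \draw[densely dashed] (1.5,2.8)--(2.5,2.8)--(2.5,2)--(0.5,2)--(0.5,1.32)--(2.5,1.32)
 --(2.5,0.86)--(0.5,0.86)--(0.5,0.56)--(2.5,0.56)--(2.5,0.36)--(0.5,0.36);}

\title{The logic of interior and reachability\\ in Euclidean spaces of dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modal language with interior and an Until-like path reachability operator has been axiomatized over polyhedra, over Alexandroff spaces and over all topological spaces. The problem was left open for Euclidean spaces. We solve it in every dimension $n\ge 3$: under arbitrary valuations, the logic of $\R^n$ is the logic of all spaces together with the single axiom $\Box\varphi\wedge\Diamond\psi\to\gamma(\varphi,\psi)$. This logic is decidable, it is the logic of all locally path-connected spaces, and Borel valuations suffice for completeness. More generally, a connected piecewise linear manifold without boundary has this logic if and only if it is non-compact and has dimension at least three. The proof has two main steps. We first obtain finite models that record the germs of paths. We then realize each such model locally on the Hilbert cube, and transfer it to the manifold along a dimension-raising map that lifts paths.
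\end{abstract}

\section{Introduction}

In topological semantics, modal formulas denote subsets of a space and $\Box$ denotes the interior operator. The subject rests on two theorems of McKinsey and Tarski \cite{MT}: $\mathsf{S4}$ is the logic of the class of all spaces, and it is also the logic of each Euclidean space. Both questions return whenever the language is extended. For the universal modality, Shehtman \cite{Shehtman} showed that Euclidean spaces require one more axiom, which expresses connectedness. With a predicate for connected regions, Euclidean interpretations often lead to undecidability \cite{KNPZ}.

\medskip

The extension studied here comes from spatial model checking \cite{GMC}. The formula $\gamma(\varphi,\psi)$ says that some continuous path leads from the current point to a $\psi$-point and satisfies $\varphi$ in between. Bezhanishvili, Bussi, Ciancia, Fern\'andez-Duque and Gabelaia \cite{LPR} axiomatized the logics of $\Box$ and $\gamma$ over polyhedra and over Alexandroff spaces. They asked for the logics of other spaces, in which $\Diamond$ is no longer definable from $\gamma$, beginning with all topological spaces and with Euclidean spaces. Gagarin and Fern\'andez-Duque \cite{GF} answered the first question. Their system $\TLR$ is complete for all spaces, and also for metric spaces, which they obtain by unravelling finite frames into trees. This is the analogue of the first theorem of McKinsey and Tarski. We address the second.

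\medskip

The difficulty lies in the interaction of the two modalities. Consider the formula $\gamma(\Box p,\top)$. At a boundary point of the open set $\Box p$, it says that the point is \emph{accessible} from that set. The accessible points are determined by the open set, so they cannot be assigned one at a time. They may be dense in the boundary while the inaccessible points are dense as well. A formula can prescribe such behaviour for several open sets with a common boundary. It can also demand some paths inside that boundary, forbid others, and nest these conditions. In a tree, one simply attaches a new branch for each demand. In $\R^n$, uncountably many witnessing paths must share the countably many components of an open set, and every path of the space has to respect the prohibitions, whether we intended it or not.

\medskip

We introduce the \emph{Euclidean logic of reachability}
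\[
\ELR\;=\;\TLR\;+\;\big(\Box\varphi\wedge\Diamond\psi\to\gamma(\varphi,\psi)\big).
\]
Our main result is that $\ELR$ is sound and complete for $\R^n$ whenever $n\geq 3$. In fact this holds for every non-compact connected piecewise linear (PL) manifold without boundary of dimension at least three. Valuations are arbitrary, as in the theorem of McKinsey and Tarski, but Borel valuations suffice for completeness. Moreover, $\ELR$ is decidable. Thus every law of interior and reachability in three-dimensional space already follows from local path-connectedness. The hypotheses on dimension and compactness are sharp: completeness fails for every PL manifold that is compact or has dimension at most two.

\medskip

The proof proceeds in stages. Starting from the completeness of $\TLR$, we show that a consistent formula holds in a finite \emph{germ frame}, which lists the ways in which a path may leave a point. The central step realizes the local structure of any germ frame on the Hilbert cube. This is done by induction on the frame: we remove one point, realize the rest, and recover the missing point as the label of the limit points of an infinite tower. A mapping telescope then supplies the paths that cannot be found locally. Finally, the light open maps of Wilson \cite{Wilson} and Walsh \cite{Walsh} let us pull the model back to dimension three.

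\medskip

Section~\ref{sec:back} collects the topological tools. Section~\ref{sec:sem} defines the language, germ frames and their morphisms. Section~\ref{sec:logic} presents the axioms and proves the finite model property. The tower is built in Section~\ref{sec:tower}, and its paths are analysed in Section~\ref{sec:paths}. Section~\ref{sec:compl} proves completeness and its sharpness, and Section~\ref{sec:conc} concludes.

\section{Absolute retracts and path lifting}\label{sec:back}

A \emph{path} is a continuous map on $[0,1]$. Manifolds are second countable and, unless stated otherwise, have no boundary. We write $\Half^n=\R^{n-1}\times[0,\infty)$. We refer to \cite{vM} for absolute retracts (ARs) and absolute neighbourhood retracts (ANRs), and to \cite{RS} for PL topology.

\subsection{The Hilbert cube}

We regard the Hilbert cube $Q=[0,1]^{\mathbb N}$ as a convex subset of $\ell_2$ of diameter at most $1$. The following results of Edwards and Chapman can be found in \cite{Chapman}.

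\begin{theorem}\label{thm:Q}
\begin{enumerate}
\item If $X$ is a locally compact separable ANR, then $X\times Q$ is a $Q$-manifold. If $X$ is a compact AR, then $X\times Q\cong Q$.
\item If $M$ and $N$ are homotopy equivalent $Q$-manifolds, then $M\times[0,\infty)\cong N\times[0,\infty)$.
\end{enumerate}
\end{theorem}

Our ARs will be produced by one operation. Let $K$ be compact and metrizable, $U\subseteq K$ open, and $C\subseteq\ell_2$ compact and convex. For $x\in U$, let $F(x)\subseteq C$ be non-empty, closed and convex, and suppose that $F$ is continuous in the Hausdorff metric. The \emph{blow-up of $K$ over $U$ with fibres $F(x)$} is the set
\[
(K\setminus U)\cup\{(x,c)\mid x\in U,\ c\in F(x)\}.
\]
It carries the coarsest topology in which the projection to $K$ is continuous and the coordinate $c$ is continuous over $U$.

\begin{lemma}\label{lem:blow}
If $K_0$ is a compact AR and each $K_{i+1}$ is a blow-up of $K_i$, then the inverse limit of the $K_i$ is a compact AR.
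\end{lemma}

\begin{proof}
Consider one blow-up. We may assume that $0\in C$. Let $\delta\colon K\to[0,1]$ be continuous and positive exactly on $U$. The map $(x,c)\mapsto(x,\delta(x)c)$ identifies the blow-up with the subset of $K\times C$ whose fibre is $\delta(x)F(x)$ over $U$ and $\{0\}$ elsewhere. These fibres are convex and vary continuously on all of $K$. Hence nearest point projection in each fibre retracts $K\times C$ onto the blow-up. Applying these retractions one coordinate after another, we retract the compact AR $K_0\times\prod_i C_i$ onto the inverse limit.
\end{proof}

\subsection{Lifting maps}

\begin{definition}
A continuous surjection $h\colon X\to Y$ is a \emph{lifting map} if, for every $x\in X$ and every path $\rho$ starting at $h(x)$, there is a path $\pi$ starting at $x$ with $h\pi=\rho$.
\end{definition}

Lifting maps are closed under composition. If every point of $X$ lies on a continuous section of $h$, then $h$ is a lifting map. Examples are product projections, the height function $S^2\to[0,1]$ and the absolute value $\R\to[0,\infty)$. Lifting maps can also raise dimension. Recall that a map is \emph{light} if its fibres are totally disconnected.

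\begin{theorem}\label{thm:walsh}
Let $M$ and $N$ be compact connected PL manifolds.
\begin{enumerate}
\item \textup{(Walsh \cite{Walsh})} If $3\le\dim M\le\dim N$, then every map $M\to N$ that is onto on fundamental groups is homotopic to a light open surjection.
\item \textup{(Floyd \cite{Floyd})} Every light open surjection $M\to N$ is a lifting map.
\end{enumerate}
\end{theorem}

Item (i) combines two results of \cite{Walsh}: such a map is homotopic to an open surjection, and an open surjection can be approximated by light open ones.

\begin{lemma}\label{lem:raise}
There is a lifting map $(a,t)\colon\R^3\to\R^3\times[0,1]$ such that $a$ is uniformly continuous and $a(x)-x$ is bounded.
\end{lemma}

\begin{proof}
Let $T^3=\R^3/\Z^3$. By Theorem~\ref{thm:walsh}, the inclusion of a slice $T^3\to T^3\times S^2$ is homotopic to a lifting map. Passing to universal covers, we get a map $(a,b)\colon\R^3\to\R^3\times S^2$ with $a(x)-x$ periodic. It lifts paths, because covering maps lift paths uniquely, and so it is onto. Let $t$ be the height of $b$.
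\end{proof}

\begin{proposition}\label{prop:R3}
There is a lifting map $\R^3\to Q\times[0,\infty)$.
\end{proposition}

\begin{proof}
By rescaling $\R^3$, we can make $a$ in Lemma~\ref{lem:raise} uniformly as close to the identity as we wish. So we can choose such maps $(a_k,t_k)$, for $k\ge1$, one after another, with
\[
|a_k(x)-x|\le2^{-k}\quad\text{and}\quad|a_i\cdots a_k(x)-a_i\cdots a_{k-1}(x)|\le 2^{-k}\qquad(1\le i<k).
\]
The limits $b_i=\lim_k a_{i+1}\cdots a_k$ are uniform, and they satisfy $b_{i-1}=a_ib_i$ and $|b_i(x)-x|\le 2^{-i}$. Put $h=(b_0,t_1b_1,t_2b_2,\dots)\colon\R^3\to\R^3\times Q$.

Let $(\alpha_0,\rho_1,\rho_2,\dots)$ be a path starting at $h(x)$. Recursively choose paths $\alpha_k$ starting at $b_k(x)$ with $a_k\alpha_k=\alpha_{k-1}$ and $t_k\alpha_k=\rho_k$. They converge uniformly to a path $\alpha$ starting at $x$. Letting $k\to\infty$ in $\alpha_i=a_{i+1}\cdots a_k\alpha_k$ gives $\alpha_i=b_i\alpha$. Thus $\alpha$ is a lift, and $h$ is a lifting map. Compose it with the lifting map $\R^3\to[0,\infty)$, $x\mapsto|x_1|$, on the first factor.
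\end{proof}

This is all that we need for $\R^n$. For other manifolds we combine two classical devices, the spine of an open manifold \cite{Whitehead} and Alexander's folding map \cite{Alexander}.

\begin{proposition}\label{prop:manifold}
Every non-compact connected PL manifold $M$ of dimension $n\ge3$ admits a lifting map onto $Q\times[0,\infty)$.
\end{proposition}

\begin{proof}
We construct lifting maps $M\to\Half^n$ and $\Half^3\to\Half^4$. The projections $\Half^n\to\Half^3$ and $\Half^4\to\R^3$ and Proposition~\ref{prop:R3} then finish the proof.

Triangulate $M$. The adjacency graph of the $n$-simplices is infinite, connected and locally finite. Take a maximal family of disjoint rays in it. By K\H onig's lemma, the rest of the graph has finite components. Attach a spanning tree of each of them to a ray by one edge. This gives a spanning forest of one-ended trees.

Let $\widetilde M$ be obtained by gluing the $n$-simplices only along the facets in this forest. The quotient map $q\colon\widetilde M\to M$ identifies only boundary points. In each component of $\widetilde M$, local finiteness lets us choose infinitely many pairwise disjoint facets along the ray. They cut the component into a chain of PL balls glued along disjoint boundary discs, so the component is homeomorphic to $\Half^n$. Hence we may identify $\widetilde M$ with $\partial\widetilde M\times[0,\infty)$. Let $\phi$ map the $(n-1)$-skeleton of $M$ to the simplex $\Delta^{n-1}$ by sending the barycentre of each $j$-simplex to the $j$th vertex. Then $q(b,r)\mapsto(\phi q(b),r)$ defines a continuous map $M\to\Delta^{n-1}\times[0,\infty)\cong\Half^n$. Each $(n-1)$-simplex of the barycentric subdivision of $\partial\widetilde M$ gives a section, and these sections cover $M$.

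Next, identify $\R^3$ with the interior of the unit ball $D^3$ by $x\mapsto x/(1+|x|)$. For the map of Lemma~\ref{lem:raise}, the distance between $x$ and $a(x)$ now tends to $0$ as either point approaches $\partial D^3$. Define
\[
g\colon D^3\to\{(x,r)\mid 0\le r\le1-|x|\}
\]
by $g(x)=\big(a(x),(1-|a(x)|)t(x)\big)$ in the interior and $g(x)=(x,0)$ on $\partial D^3$. To lift a path $(\alpha,r)$, use $\alpha$ itself at the times when it lies on $\partial D^3$. On each complementary interval use Lemma~\ref{lem:raise}. Start from the prescribed point if the interval contains $0$, and otherwise lift in both directions from its midpoint. The estimate on $a$ makes the resulting lift continuous. The target of $g$ is a $4$-ball, so deleting one point of $\partial D^3$ from source and target gives a lifting map $\Half^3\to\Half^4$.
\end{proof}

\section{Language and semantics}\label{sec:sem}

\subsection{Topological semantics}

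Formulas are built from propositional variables using $\neg$, $\wedge$, $\Box$ and the binary connective $\gamma$. We write $\Diamond$ for $\neg\Box\neg$. A \emph{topological model} is a space $X$ together with a subset $\val p\subseteq X$ for each variable $p$. Boolean connectives are read as usual, $\val{\Box\varphi}$ is the interior of $\val\varphi$, and
\[
x\in\val{\gamma(\varphi,\psi)}\iff\text{some path $\pi$ has }\pi(0)=x,\ \pi(0,1)\subseteq\val\varphi\text{ and }\pi(1)\in\val\psi.
\]
A formula is \emph{valid} in $X$ if it is true everywhere under every valuation. The abbreviation $[\forall]\varphi=\neg\gamma(\top,\neg\varphi)$ says that $\varphi$ holds throughout the path component of the current point.

\subsection{Germ frames}

Let $f\colon X\to W$ be a map to a finite set. We call $f(x)$ the \emph{label} of $x$. For a path $\pi$, the set $f\pi(0,\varepsilon]$ is the same for all small $\varepsilon>0$, and we call it the \emph{germ} of $\pi$. Our finite frames record germs. They are a local variant of the flanked frames of \cite{GF}, which record whole paths.

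Let $R$ be a relation between the elements of $W$ and its non-empty subsets. A \emph{link} is a set $\{w\}\cup B$ with $wRB$. The \emph{components} of $A\subseteq W$ are the classes of the least equivalence relation on $A$ that identifies the elements of each link contained in $A$. We call $A$ \emph{connected} if it has exactly one component. Let $\peq$ be the least preorder with $w\peq v$ whenever $wRB$ and $v\in B$, and write $\up w=\{v\mid w\peq v\}$.

\begin{definition}
A \emph{germ frame} is such a finite pair $\F=(W,R)$ satisfying:
\begin{description}
\item[(G1)] $wR\{w\}$ for all $w$;
\item[(G2)] if $wRB$, then $B$ is connected;
\item[(G3)] if $wRB$, $d\in B\subseteq\up d$, and $A$ is a component of $B\setminus\{d\}$, then either $cRB$ for some $c\in A$, or $dRB'$ for some $B'\subseteq A$.
\end{description}
Given a valuation on $W$, we let $w\models\Box\varphi$ if $\up w\subseteq\val\varphi$. We let $w\models\gamma(\varphi,\psi)$ if there are a connected set $A\subseteq\val\varphi$, subsets $B,B'\subseteq A$ and a point $v\in\val\psi$ with $wRB$ and $vRB'$.
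\end{definition}

\begin{definition}
A map $f$ from a space $X$ to a germ frame $(W,R)$ is a \emph{local morphism} if:
\begin{itemize}
\item (cont) $f^{-1}(\up w)$ is open for every $w$;
\item (conn) $f\pi[0,1]$ is connected for every path $\pi$;
\item (forth) the germ of every path starting at $x$ includes some $B$ with $f(x)RB$;
\item (back) if $f(x)RB$, then some path starting at $x$ has germ $B$.
\end{itemize}
It is a \emph{morphism} if in addition:
\begin{itemize}
\item (return) if $vRB$ and $f(x)\in B$, then some path $\pi$ starting at $x$ has $f\pi[0,1)\subseteq B$ and $f\pi(1)=v$.
\end{itemize}
\end{definition}

Morphisms play the role of the up-down morphisms of \cite{LPR} and the path-morphisms of \cite{GF}.

\begin{example}[cf.\ {\cite[Example 6.3]{GF}}]
Label a real number by $u$ if it lies outside the Cantor set, by $a$ if it is an endpoint of a complementary interval, and by $c$ otherwise. This is a morphism onto the frame $W=\{u,a,c\}$ with $aR\{u\}$, $aRW$, $cRW$ and the pairs required by (G1). The points $a$ and $c$ have the same upset, but only $a$ is accessible from $u$.
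\end{example}

\begin{lemma}\label{lem:morph}
\begin{enumerate}
\item If $f$ is a (local) morphism and $h$ is a lifting map onto its domain, then $fh$ is a (local) morphism.
\item Let $f\colon X\to W$ be a morphism, and pull a valuation on $W$ back to $X$. Then $x\models\varphi$ iff $f(x)\models\varphi$, for all $x$ and $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the first three conditions are preserved by continuity and the other two by lifting.

We prove (ii) by induction on formulas. If $wRB$ and $v\in B$, then (back) puts $f^{-1}(w)$ inside the closure of $f^{-1}(v)$. So the same holds whenever $w\peq v$. With (cont), this gives the case of $\Box$.

If $\pi$ witnesses $x\models\gamma(\varphi,\psi)$, then $A=f\pi(0,1)$ is the set of labels of a compact subpath, and so it is connected. Applying (forth) at both ends of $\pi$ gives $B$ and $B'$. Conversely, let $A,B,B',v$ witness $f(x)\models\gamma(\varphi,\psi)$. By (back), we can leave $x$ through labels in $B$. By (return) followed by (back), we can pass from any point whose label lies in a link to a point with any other label of that link, using only labels of the link. Hence we can reach a label in $B'$ through labels in $A$. A last use of (return) leads to a point labelled $v$.
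\end{proof}

\section{Logics of reachability}\label{sec:logic}

Write $\widehat\gamma(\varphi,\psi)$ for $\varphi\wedge\gamma(\varphi,\varphi\wedge\psi)$. Following \cite{DPL}, we use the name $\TLR$ for the version of the system of \cite{GF} in which $\Box$ is interior.

\begin{definition}
The logic $\TLR$ consists of the axioms and rules of $\mathsf{S4}$, the rule
\[
\text{(Mon)}\quad\frac{\varphi\to\varphi'\qquad\psi\to\psi'}{\gamma(\varphi,\psi)\to\gamma(\varphi',\psi')},
\]
and the following axioms.\footnote{The further axiom $\gamma(\varphi\wedge\Box\neg\varphi,\top)\to\varphi$ listed in \cite{GF,DPL} follows from (A3) over $\mathsf{S4}$.}
\begin{description}
\item[(A0)] $\gamma(\varphi,\psi_1\vee\psi_2)\to\gamma(\varphi,\psi_1)\vee\gamma(\varphi,\psi_2)$
\item[(A1)] $\gamma(\varphi,\varphi\wedge\gamma(\varphi,\psi))\to\gamma(\varphi,\psi)$
\item[(A2)] $\varphi\to\gamma(\varphi,\varphi)$
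\item[(A3)] $\neg\gamma(\bot,\top)$
\item[(A4)] $\gamma(\varphi,\neg\gamma(\varphi,\psi))\to\neg\psi$
\item[(A5)] $\gamma(\varphi,\psi)\to\gamma(\varphi\wedge\gamma(\varphi,\psi),\psi)$
\item[(A6)] $\Box\psi\wedge\gamma(\varphi,\chi)\to\gamma(\varphi\wedge\Box\psi,(\varphi\wedge\neg\Box\psi)\vee\chi)$
\item[(A7)] $\widehat\gamma\big(\chi\wedge(\Box\varphi_1\vee\Box\varphi_2)\wedge(\widehat\gamma(\chi\wedge\Box\varphi_1,\psi)\vee\widehat\gamma(\chi\wedge\Box\varphi_2,\psi)\to\psi),\psi\big)\to\psi$
\end{description}
The logic $\ELR$ is obtained by adding the axiom
\begin{description}
\item[(LC)] $\Box\varphi\wedge\Diamond\psi\to\gamma(\varphi,\psi)$.
\end{description}
\end{definition}

\begin{theorem}[{\cite[Section 7]{GF}; see also \cite[Theorem 4.2]{DPL}}]\label{thm:TLR}
$\TLR$ is sound and complete for the class of all topological spaces.
\end{theorem}

Axiom (LC) fails in the rationals, so $\ELR$ is a proper extension of $\TLR$.

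\begin{proposition}\label{prop:sound}
$\ELR$ is sound for locally path-connected spaces.
\end{proposition}

\begin{proof}
If $x\models\Box\varphi\wedge\Diamond\psi$, then $x$ has a path-connected neighbourhood inside $\val\varphi$. This neighbourhood meets $\val\psi$.
\end{proof}

\begin{proposition}\label{prop:fmp}
Every $\ELR$-consistent formula with $m$ subformulas is satisfiable in a germ frame with at most $2^m$ points.
\end{proposition}

\begin{proof}
Let $\Sigma$ be the set of subformulas of the consistent formula $\varphi_0$. For $w\subseteq\Sigma$, let $\beta_w$ be the conjunction of the formulas of the form $\Box\chi$ in $w$. Let $\Theta$ be the conjunction of the following instances of (LC):
\[
\Box\beta_w\wedge\Diamond(\beta_w\wedge\neg\psi)\to\gamma(\beta_w,\beta_w\wedge\neg\psi)\qquad(w\subseteq\Sigma,\ \psi\in\Sigma).
\]
Since $\TLR\vdash\neg\gamma(\top,\bot)$, rule (Mon) gives $\ELR\vdash[\forall]\Theta$. So $\varphi_0\wedge[\forall]\Theta$ is $\TLR$-consistent. By Theorem~\ref{thm:TLR}, it holds at a point of some topological model. Let $X$ be the path component of that point. Truth is still evaluated in the whole model.

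Label $x\in X$ by $g(x)=\{\psi\in\Sigma\mid x\models\psi\}$, and put $W=g(X)$. Write $w\sqsubseteq v$ if every formula $\Box\chi\in w$ belongs to $v$. Let $wRB$ if $w\sqsubseteq v$ for all $v\in B$ and some path $\pi$ in $X$ has $g\pi(0)=w$ and $g\pi(0,1]=B$. Then $w\peq v$ implies $w\sqsubseteq v$. As each $\val{\beta_w}$ is open, the initial label of any path is $R$-related to its germ.

Constant paths give (G1). Let $\pi$ be a path and $I\subseteq[0,1]$ an interval. Near any $t\in I$, the labels on $I$ lie in the links formed by $g\pi(t)$ and the one-sided germs at $t$. So the component of $g\pi(t)$ in $g\pi(I)$ is locally constant, and $g\pi(I)$ is connected. This gives (G2).

For (G3), let $\pi$ witness $wRB$, and let $d$ and $A$ be as in the condition. Suppose that $c\sqsubseteq d$ for some $c\in A$. Then $c\sqsubseteq v$ for all $v\in B$. Running back and forth along $\pi$ from a point labelled $c$ shows that $cRB$. Suppose instead that there is no such $c$. Then the germs at times in $J=\{t\in(0,1]\mid g\pi(t)\in A\}$ omit $d$, so $J$ is open in $(0,1]$. Since $d\in B$, some component of $J$ has an endpoint $t\in(0,1]\setminus J$. The germ $B'$ at $t$ on the side of this component lies in $A$, and $g\pi(t)RB'$. As $g\pi(t)\notin A$, we must have $g\pi(t)=d$.

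Let a variable $p$ be true at $w$ if $p\in w$. We show by induction that $w\models\chi$ iff $\chi\in w$, for all $\chi\in\Sigma$. If $\Box\psi\in w$, then every element of $\up w$ contains $\psi$. If $\Box\psi\notin w=g(x)$, then $x$ satisfies $\Box\beta_w\wedge\Diamond(\beta_w\wedge\neg\psi)$. The path provided by $\Theta$ shows that some element of $\up w$ omits $\psi$.

If $\gamma(\varphi,\psi)\in g(x)$ is witnessed by $\pi$, then $g\pi(0,1)$ and the germs at the two ends of $\pi$ show that $g(x)\models\gamma(\varphi,\psi)$. Conversely, let $A,B,B',v$ witness $w\models\gamma(\varphi,\psi)$. Reversing a path that witnesses $vRB'$ shows that all elements of $B'$ contain $\gamma(\varphi,\psi)$. A link inside $A$ is the set of labels of a path in $\val\varphi$, so either all of its elements contain $\gamma(\varphi,\psi)$ or none does. Hence all elements of $A$ contain this formula. A path that witnesses $wRB$ now shows that $w$ contains it too.
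\end{proof}

\section{The tower over a germ frame}\label{sec:tower}

We now turn from finite frames to spaces. This section and the next deal with local morphisms only.

\subsection{Realizations}

\begin{definition}
A \emph{realization} of a germ frame is a local morphism from a compact AR to the frame, each of whose fibres is Borel and has countably many path components. It need not be onto.
\end{definition}

\begin{theorem}\label{thm:local}
Every point of a germ frame lies in the range of a realization.
\end{theorem}

\begin{lemma}\label{lem:wedge}
Let $\F$ be a germ frame.
\begin{enumerate}
\item The wedge of two realizations of $\F$ at points with the same label is a realization.
\item If Theorem~\ref{thm:local} holds for $\F$ and $A$ is connected, then there are a realization $f\colon Q\to W$ and a path-connected set $T\subseteq Q$ with $f(T)=A$.
\end{enumerate}
\end{lemma}

\begin{proof}
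(i) A wedge of compact ARs is a compact AR, and only (forth) and (conn) need comment. If a path starting at the wedge point returns to it at arbitrarily small times, then (G1) gives (forth). Otherwise it begins inside one summand. If a path meets the wedge point, then each of its points is joined to the wedge point by a subpath inside one summand. This gives (conn).

(ii) Write $A$ as a union of links, each after the first meeting the union of the earlier ones. By (back), each link is the set of labels of a path in some realization. Wedge these realizations together at points of these paths, and multiply the result by $Q$. Theorem~\ref{thm:Q} and Lemma~\ref{lem:morph} apply.
\end{proof}

Call $w$ \emph{final} if $\up w=\{w\}$. A final point is realized by a one-point space. We prove Theorem~\ref{thm:local} by induction on the number of non-final points. An upset of a germ frame is a germ frame, and its realizations are realizations of the whole frame. So, until the end of Section~\ref{sec:paths}, we fix a germ frame $\F=(W,R)$ with $W=\up d$, where $d$ is not final. We assume the theorem for all frames with fewer non-final points, and we seek a realization whose range contains $d$.

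\subsection{Removing the root}

Call $B\subseteq W$ a \emph{kind} if there is $w$ with $wRB$ and $d\in\{w\}\cup B$. Define $\F'=(W',R')$ as follows. Add to $W$ a new final point $\ell_B$ for each kind $B$. Replace each pair $(w,B)\in R$ whose link contains $d$ by $(w,\{\ell_B\})$. Keep the other pairs, and add those required by (G1). The links inside $W\setminus\{d\}$ are unchanged and the preorder on $W$ has only decreased, so $\F'$ is a germ frame. The set
\[
W''=(W\setminus\{d\})\cup\{\ell_B\mid d\in B\}
\]
is an upset of $\F'$ with fewer non-final points than $W$.

The \emph{blocks} of a kind $B$ are the components of $B\setminus\{d\}$, together with $\{d\}$ if $d\in B$. For each set $A$ that is a block of some kind, fix a realization $f_A\colon Q\to W'$ of $\F'$ and a path-connected set $T_A\subseteq Q$ with $f_A(T_A)=A$, as follows.
\begin{itemize}
\item If $A\ne\{d\}$, use the induction hypothesis and Lemma~\ref{lem:wedge}, so that $f_A$ takes its values in $W''$.
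\item If $A=\{d\}$, take a star whose centre is labelled $d$, with one half-open leg labelled $\ell_B$ for each $B$ such that $dRB$. Multiply it by $Q$.
\end{itemize}
For $v\in A$, fix a point $e_{v,A}\in T_A$ labelled $v$. A \emph{lake of kind $B$} is a component of the open set $f_A^{-1}(\ell_B)$. Each $f_A$ has countably many lakes, and we fix a point $e_N$ in each lake $N$. A lake is a placeholder for the paths involving $d$ that are still missing.

Consider the subsets of $W\setminus\{d\}$ that meet every $B$ with $dRB$ and $d\notin B$. Let $S_0,S_1,\dots$ list these subsets, each of them infinitely often.

\begin{lemma}\label{lem:exit}
Let $A$ be a block of the kind $B$, and let $k\ge0$. Then either $A\cap S_k\neq\varnothing$, or some path starts in $T_A$ and otherwise lies in a lake of $f_A$ of kind $B$. The only exception is $A=\{d\}$, where there is such a path into a lake of kind $\{d\}$.
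\end{lemma}

\begin{proof}
For $A=\{d\}$, use $dR\{d\}$. If $d\notin B$, then $dRB$, and $A=B$ by (G2), so $A$ meets $S_k$. In the remaining case, apply (G3). If $dRB'$ with $B'\subseteq A$, then $A$ meets $S_k$. If $cRB$ with $c\in A$, then $cR'\{\ell_B\}$, and (back) applies at $e_{c,A}$.
\end{proof}

\subsection{Joining the lakes}

We next join all the lakes to one another, without giving other points new ways to approach them. We do this over a planar base, using a variant of the topologist's sine curve.

A \emph{trap} consists of the bottom and the two vertical sides of a rectangle, together with a sequence of horizontal slats whose heights decrease to the bottom. The slats are attached alternately to the left and to the right side, and each spans two thirds of the width (Figure~\ref{fig:trap}). Let $P$ be a closed square of diameter $1$. Place disjoint large traps in its interior, one for each block $A$. Between any two consecutive slats of a large trap, place a small trap that does not touch it. Let $H$ be the union of all the traps. It is compact.

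\begin{figure}[ht]
\centering
\begin{tikzpicture}
\trap
\draw[thick] (5,3)--(10,3);
\draw[thick] (5,0)--(10,0);
\draw[densely dashed] (5,2.6)--(10,2.6);
\draw[densely dashed] (7.525,2.6)--(7.525,1.94);
\begin{scope}[shift={(6.7,0.4)},scale=0.55]
\trap
\end{scope}
\end{tikzpicture}
\caption{Left: a trap, with a ray winding down it. Right: two consecutive slats of a large trap, with the spine, a small trap and a branch.}\label{fig:trap}
\end{figure}

In the large trap of $A$, draw a polygonal ray, the \emph{spine}, that winds down between the slats and avoids the small traps. For each small trap, draw a \emph{branch}: a polygonal ray that leaves the spine and winds down that trap. Let $Z_A$ be a thin polygonal regular neighbourhood of this tree, closed in $P\setminus H$. It is a connected surface, and its boundary consists of infinitely many lines, because the tree has infinitely many ends. Put $Z=\bigcup_AZ_A$, and call the open set $O=P\setminus(H\cup Z)$ the \emph{sea}. Let $o$ be a corner of $P$.

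The sea is connected. Indeed, $P\setminus H$ is connected, and a path in it meets only finitely many branches. A crossing of a branch can be replaced by a detour around the outside of its small trap. A crossing of a spine can be replaced by a detour around its free end.

Let $y\in H$, and remove $H$ from a small disc about $y$. The components that have $y$ in their closure are sectors disjoint from $Z$. There is at least one, and there are finitely many. This is clear unless $y$ lies on the bottom of a trap. In that case one of the two families of slats cuts right across the inner part of the disc, so only the outer sector counts. Add to $O$ one boundary point for each such $y$ and each sector at $y$, and add $\partial Z$. We obtain a connected polygonal surface with boundary, $\widehat O$, with a natural map to $P$. It has the following property.
\begin{equation}\label{eq:trap}
\parbox{0.86\textwidth}{If a path $\alpha$ in $P$ has $\alpha(0)\in H$ and $\alpha(0,1]\cap H=\varnothing$, then $\alpha(t)\in O$ for small $t>0$, and $\alpha(t)$ converges in $\widehat O$ as $t\to0$.}
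\end{equation}

In each $Z_A$, fix a closed collar of the boundary. For $v\in A$, fix disjoint closed discs in $Z_A$, away from the collar, with centres $z_{v,A}$. Let $\mu\colon Z\to[0,1]$ be the collar coordinate on the collars, vanishing on $\partial Z$. Let it be the normalized distance from the centre on the discs, and $1$ elsewhere. The part of $Z_A$ where $\mu=1$ is path-connected.

Now let $k\geq0$. Choose a surjection from the set of boundary lines of $Z_A$ onto the set consisting of the lakes of $f_A$ and the elements of $A\cap S_k$. The latter set is countable, and it is non-empty by Lemma~\ref{lem:exit}. A line assigned to a lake $N$ is a \emph{port} of $N$, and a line assigned to $v$ is a \emph{gate} of $v$. Put $a(z)=e_N$ on the collar of a port of $N$. Put $a(z)=e_{v,A}$ on the collar of a gate of $v$ and on the disc about $z_{v,A}$. Define
\[
G_k=(P\setminus Z)\cup\{(z,e)\in Z\times Q\mid \mu(z)=1\text{ or }\|e-a(z)\|\le\mu(z)\}.
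\]
There is exactly one point over each point of $\partial Z$, so we may topologize $G_k$ as a blow-up of $P$ over the interior of $Z$. Write $z(y)\in P$ for the projection of $y\in G_k$. The coordinate $e$ is continuous over all of $Z$. The only point over $z_{v,A}$ is the \emph{pin} $p_{v,A}=(z_{v,A},e_{v,A})$. We call it a \emph{$B$-pin} if $A$ is a block of $B$. The pins and the point $o$ belong to every $G_k$.

A point of $G_k$ is \emph{wet} if it lies in the sea, or if it is a point $(z,e)$ over some $Z_A$ with $e$ in a lake of $f_A$. The wet points form an open set $\Lambda_k$. The other points are \emph{dry}, and they receive labels in $W$. Points of $H$ are labelled $d$, and a dry point $(z,e)$ over $Z_A$ is labelled $f_A(e)$. In particular, the labels of the $B$-pins are exactly the elements of $B$.

\begin{lemma}\label{lem:corridor}
Let $(z,e)\in G_k$ lie over $Z_A$, and let $\rho$ be a path in $Q$ starting at $e$.
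\begin{enumerate}
\item An initial segment of $\rho$ is the $e$-coordinate of a path over $Z_A$ starting at $(z,e)$.
\item If $(z',\rho(1))\in G_k$ lies over $Z_A$, then it is joined to $(z,e)$ by a path over $Z_A$ whose $e$-coordinate stays in the image of $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\mu(z)<1$, then moving $z$ along its collar line or along a radius increases $\mu$ and keeps $a$ fixed. For (i), move $z$ so that $\mu$ grows by $\|\rho(t)-e\|$. For (ii), move $z$ until $\mu=1$, follow $\rho$, and reach $z'$ by the reverse procedure.
\end{proof}

\subsection{The tower}

A point of our space will be a sequence $y_0,y_1,\dots$ with $y_k\in G_k$. A dry entry ends the sequence and determines its label, whereas a wet entry passes the decision to the next entry. We constrain the next entry in two situations. Near a gate or a trap, the constraint makes the labels on the two sides match. In a lake of kind $B$, it forces every path that approaches the edge of the lake to meet all the labels of $B$.

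A \emph{step} at level $k$ is a pair $u=(y,s)\in\Lambda_k\times[0,1]^2$. We give it a \emph{radius} $\lambda(u)\in[0,1]$ and, if $\lambda(u)<1$, a pin $p(u)$.

\medskip\noindent\emph{The shore.}
Consider the boundary components of $\widehat O$ that are gates or lie over $H$. Choose a closed collar $\kappa(b,t)$, $0\le t\le1$, of their union, avoiding the ports and $\partial P$. PL maps are locally Lipschitz, so by shrinking a PL collar we can make each $\kappa(b,\cdot)$ a $\frac12$-Lipschitz map to $P$. The points $\kappa(b,t)$ with $0<t<1$ form the \emph{shore}. For $y=\kappa(b,t)$ on the shore, put $\lambda(y,s)=t$. The pin is $p_{v,A}$ if $b$ lies on a gate of $v$ in $Z_A$, and it is $p_{d,\{d\}}$ if $b$ lies over $H$.

\medskip\noindent\emph{The walls.}
For each kind $B$, fix a sequence $p^B_1,p^B_2,\dots$ of $B$-pins in which every $B$-pin occurs infinitely often at even places and infinitely often at odd places. Define a continuous function $\theta$ on $\Lambda_k$ by $\theta=0$ on the sea and
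\[
\theta(z,e)=\|e-e_N\|\,/\dist(e,Q\setminus N)\qquad\text{for $e$ in the lake $N$}.
\]
For a step $u=(y,s)$ with $s=(r,r')$, put $\tau=\theta(y)+r/2$. Suppose that $|\tau-j|<\frac14$ for an integer $j\geq1$. Then $y$ belongs to a lake, say of kind $B$. Let $\sigma=r'$ if $j$ is even and $\sigma=1-r'$ if $j$ is odd, and put
\[
\lambda(u)=\min\big\{1,\ 4|\tau-j|(1+\sigma)+\max(0,3\sigma-2)\big\}.
\]
The pin is $p^B_j$. So the $j$th wall is closed when $\sigma\le\frac23$ and fully open when $\sigma=1$.

\medskip

For all other steps put $\lambda(u)=1$. The function $\lambda$ is continuous, and $p$ is locally constant where it is defined. A step is \emph{free} if its radius is $1$. A point $y'\in G_{k+1}$ \emph{may follow} $u$ if $u$ is free or $|z(y')-z(p(u))|\le\lambda(u)$.

\begin{definition}
The \emph{tower} $X_k$ consists of the tuples $x=(\bs;y_k,y_{k+1},\dots)$ such that:
\begin{itemize}
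\item $\bs=(s_i)_{i\ge k}$ is an infinite sequence of \emph{parameters} $s_i\in[0,1]^2$;
\item the sequence of \emph{entries} $y_i\in G_i$ either ends at its first dry entry, or is infinite and has only wet entries;
\item each $y_{i+1}$ may follow the step $(y_i,s_i)$.
\end{itemize}
The \emph{depth} of $x$ is the index of its last entry, or $\infty$ if there is none. The label $f(x)$ is the label of the last entry, or $d$ if there is none. The topology is the coarsest one in which $\bs$ is continuous and each $y_i$ is a continuous function with open domain.
\end{definition}

Note that points of finite depth also carry all the parameters. Start from the cube of parameters and add in turn the coordinates $z(y_k)$, $e(y_k)$, $z(y_{k+1})$, and so on. Each addition is a blow-up whose fibres are balls in $P$ or in $Q$. These balls vary continuously, since both sets have diameter at most $1$. By Lemma~\ref{lem:blow}, $X_k$ is a compact AR. The fibres of $f$ are Borel, and $d$ is in its range.

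\begin{lemma}\label{lem:free}
Let $u$ be a step at level $k$.
\begin{enumerate}
\item If $u$ is not free, then it is the start of a path of steps with the same pin along which $\lambda$ strictly increases.
\item There is a path $(u^t)_{t\in[0,1]}$ from $u^0=u$ to a free step $u^1$, along which $\lambda$ does not decrease and the pin, while defined, does not change. If $u$ is on the shore, then $\lambda(u^t)=\min(1,\lambda(u)+t)$ and the $z$-coordinate moves by at most $t/2$. Otherwise only the parameter moves.
\item The free steps at level $k$ form a path-connected set.
\end{enumerate}
\end{lemma}

\begin{proof}
On the shore, move along the collar line. At a wall, increase $\sigma$ to $1$. This proves (ii). It also proves (i), except when $\tau=j$ and $\sigma<\frac23$, and in that case we move $r$ instead.

For (iii), let $\Lambda^\circ$ be the set of wet points off the shore. Deleting a half-open boundary collar does not disconnect $\widehat O$, so the sea points of $\Lambda^\circ$ and the ports lie in one path component of $\Lambda^\circ$. Every other point of $\Lambda^\circ$ is joined to a port by Lemma~\ref{lem:corridor}(ii). So $\Lambda^\circ$ is path-connected. Let $\omega\colon[0,\infty)\to[0,1]$ be continuous, equal to $1$ within $\frac14$ of the even integers and to $0$ within $\frac14$ of the odd ones. The steps with $y\in\Lambda^\circ$ and $r'=\omega(\tau)$ are free, and they form a copy of $\Lambda^\circ\times[0,1]$. Any free step is joined to this set through free steps by moving $r'$.
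\end{proof}

\section{Paths in the tower}\label{sec:paths}

We show that $f\colon X_k\to W$ is a realization for every $k$. If the first entry of $x\in X_k$ is wet, then deleting $y_k$ and $s_k$ gives a point of $X_{k+1}$, the \emph{shift} of $x$. The shift is continuous on its open domain and preserves labels.

\begin{lemma}\label{lem:shift}
Let $x\in X_k$.
\begin{enumerate}
\item If $y_k$ is wet, then every path starting at the shift of $x$ has an initial segment that is the shift of a path starting at $x$. So the same germs occur at $x$ and at its shift.
\item If $y_k\in H$, let $x'\in X_{k+1}$ have the parameters $s_{k+1},s_{k+2},\dots$ of $x$ and the single entry $p_{d,\{d\}}$. Every germ at $x'$ occurs at $x$. Every germ at $x$ either contains $d$ or occurs at $x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a path in $X_{k+1}$, let $\delta(t)$ be the distance between the values of $z(y_{k+1})$ at times $t$ and $0$. For (i), keep the first step of $x$ fixed if it is free. Otherwise use Lemma~\ref{lem:free}(i) to increase its radius by $\delta(t)$. For the first claim of (ii), choose $b\in\widehat O$ over $y_k$, and use $\kappa(b,t+\delta(t))$ as the first entry at small times $t$.

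Finally, suppose that the germ of a path starting at $x$ omits $d$. Then its first entry avoids $H$ for small $t>0$. By \eqref{eq:trap}, this entry lies on the shore of $H$ and its radius tends to $0$. Hence the shifted path converges to $x'$.
\end{proof}

\subsection{The forth conditions}

\begin{lemma}\label{lem:wall}
Let $\pi$ be a path in $X_k$, let $i\geq k$, and let $N$ be a lake of $f_A$ of kind $B$. Suppose that, for all $t>0$, the entry $y_i$ of $\pi(t)$ is a point $(z(t),e(t))$ over $Z_A$ with $e(t)\in N$. If $e(t)$ converges to a point outside $N$ as $t\to0$, then the germ of $\pi$ includes $B$.
\end{lemma}

\begin{proof}
As $t\to0$ we have $\tau\to\infty$, so $\tau$ takes every large integer value $j$, at times that tend to $0$. The parameter $s_i=(r,r')$ is continuous at $0$. So for small $t$, either $r'$ stays in $[0,\frac23]$ or it stays in $[\frac13,1]$. Hence, for all large $j$ of one parity, the radius is $0$ when $\tau=j$. At that time the next entry is $p^B_j$.
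\end{proof}

Near a point that ends over $Z_A$, the tower is described by $f_A$.

\begin{lemma}\label{lem:chart}
Let $x$ have finite depth $i$ and last entry $(z,e)$ over $Z_A$. There are a neighbourhood $U$ of $x$ and a continuous map $\eta\colon U\to Q$ with $\eta(x)=e$ such that:
\begin{enumerate}
\item If $\eta(x')$ is not in a lake of $f_A$, then $f(x')=f_A\eta(x')$. In this case $x'$ has depth $i$, or possibly $i+1$ when $z$ lies on a gate.
\item If $\pi$ is a path in $U$ starting at $x$, and $\eta\pi(t)$ lies in a lake of kind $B$, then $B\subseteq f\pi(0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $z$ is interior to $Z_A$, let $\eta$ be the $e$-coordinate of $y_i$. Otherwise $z$ lies on a gate of some $v$, since points over ports are wet. Use the same definition on the side of $Z_A$. On the side of the sea, nearby points have $y_i$ on the shore with a small radius. So $y_{i+1}$ lies over the disc about $z_{v,A}$, and we let $\eta$ be its $e$-coordinate. On both sides $\eta$ tends to $e_{v,A}$ at the gate, so it is continuous. Item (i) is immediate.

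For (ii), let $t_0$ be the last time before $t$ at which $\eta\pi$ is outside the lake. On $(t_0,t]$ the path does not meet the gate, so $\eta\pi$ is the $e$-coordinate of one fixed entry. Apply Lemma~\ref{lem:wall} on $[t_0,t]$.
\end{proof}

\begin{proposition}\label{prop:forth}
The map $f$ satisfies (cont), (forth) and (conn).
\end{proposition}

\begin{proof}
(cont). It suffices to find, for each $x$ with label $w$, a neighbourhood labelled in $\up w$. If $w\peq d$, then $\up w=W$. Otherwise $w$ has the same upset in $\F$ and in $\F'$, and we use Lemma~\ref{lem:chart}(i) and (cont) for $f_A$.

(forth). Let $\pi$ start at $x$ and have germ $C$, and put $w=f(x)$. Suppose first that $x$ has finite depth. By Lemma~\ref{lem:shift} and (G1), we may assume that it ends over some $Z_A$. The $f_A$-germ of $\eta\pi$ includes a set $B'$ with $wR'B'$. If $B'\subseteq W$, then $wRB'$, and $B'\subseteq C$ by Lemma~\ref{lem:chart}(i). Otherwise $B'=\{\ell_B\}$ with $wRB$, and $B\subseteq C$ by Lemma~\ref{lem:chart}(ii).

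Suppose now that $x$ has infinite depth, so that $w=d$. By (G1) we may assume that $d\notin C$, and by shortening $\pi$ that $f\pi(0,1]=C$. Each $\pi(t)$ with $t>0$ then ends over some $Z_A$ with $A\neq\{d\}$. The kinds of the lakes of such an $f_A$ contain $d$. So, by Lemma~\ref{lem:chart}(ii) at $\pi(t)$, the path $\eta\pi$ avoids the lakes near $t$. By Lemma~\ref{lem:chart}(i), the depth is therefore locally constant on $(0,1]$, except near a gate of some $G_i$, where it takes only the values $i$ and $i+1$.

The depth tends to infinity as $t\to0$. Hence $\pi$ passes through a gate of $G_i$ for every large $i$, and so $C$ meets $S_i$ for every large $i$. If $C$ included no $B$ with $dRB$, then $W\setminus(C\cup\{d\})$ would be equal to $S_i$ for infinitely many $i$. This is a contradiction.

(conn). Suppose that $C=f\pi[0,1]$ is not connected, and choose a component $C_1$ of $C$ that omits $d$. We claim that $J=\{t\mid f\pi(t)\in C_1\}$ is open. Let $t\in J$. Apply Lemma~\ref{lem:chart} at $\pi(t)$, and take a closed interval $I$ that is a neighbourhood of $t$ with $\pi(I)\subseteq U$. The set $C'=f_A\eta\pi(I)\subseteq W''$ is connected in $\F'$. By the lemma, $C'\cap W\subseteq C$, and $B\subseteq C$ whenever $\ell_B\in C'$.

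Consider a link of $\F'$ inside $C'$ that meets $C_1$. It cannot have the form $\{c,\ell_B\}$, for then $\{c\}\cup B$ would be a link of $\F$ inside $C$ joining $C_1$ to $d$. So it is a link of $\F$, and it lies in $C_1$. Thus $C'\subseteq C_1$, and $I\subseteq J$ by Lemma~\ref{lem:chart}(i). This proves the claim.

Since $J\ne[0,1]$, some component of $J$ has an endpoint $t\notin J$. By (forth), $f\pi(t)RB$ for some $B\subseteq C_1$. But then $f\pi(t)\in C_1$, a contradiction.
\end{proof}

\subsection{The back condition}

Fix a kind $B$. Let $\xi$ be the sequence of entries $(o,o,\dots)$ if $d\in B$, and the sequence consisting of one fixed $B$-pin otherwise. Write $o_B$ for its first entry. Given parameters $\bs$, call $y\in G_k$ \emph{compatible} if it is dry, or if the step $(y,s_k)$ is free or has a $B$-pin as its pin.

\begin{lemma}\label{lem:advance}
Fix parameters $\bs$.
\begin{enumerate}
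\item There is a continuous map $\iota_k$ from the set of compatible points of $G_k$ to $X_k$ such that $\iota_k(y)$ has parameters $\bs$ and first entry $y$, and has its label in $B$ whenever $y$ is wet.
\item If $(y,s_k)$ is free, then there is a path in $X_k$ from $(\bs;\xi)$ to $(\bs;y,\xi)$ whose set of labels is $B$ and which meets a point of finite depth.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\ge k$, let $D_i\subseteq G_i$ consist of the dry points with labels in $B$, together with the compatible wet points if $d\in B$. We first join each $B$-pin $p_{v,A}$ to $o_B$ inside $D_i$. If $d\notin B$, then $B$ is its own only block, and we apply Lemma~\ref{lem:corridor}(ii) to a path in $T_B$. If $d\in B$, then Lemmas~\ref{lem:exit} and~\ref{lem:corridor}(ii) give one of two routes. Either we go through $T_A$ to a gate and cross its shore, or we go through $T_A$ and a lake of kind $B$ or $\{d\}$ to a port. All the pins of steps on these routes are $B$-pins. We then reach $o$ through the sea, staying off the shore.

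As $p$ ranges over the $B$-pins, the sets $\{y\in\Lambda_i\mid p(y,s_i)=p\}$ have pairwise disjoint closures in $\Lambda_i$, and none of these closures contains $o$. A finite star is an AR. So there is a continuous map from $\Lambda_i$ to a star that sends these sets to the tips and $o$ to the centre. Composing it with the paths just found gives a continuous map $\Psi_i\colon\Lambda_i\to D_{i+1}$. It satisfies $\Psi_i(o)=o_B$, and $\Psi_i(y)$ may follow $(y,s_i)$ whenever $y$ is compatible. Put
\[
\iota_k(y)=(\bs;\,y,\ \Psi_k(y),\ \Psi_{k+1}\Psi_k(y),\ \dots),
\]
stopping at the first dry entry. This sequence can be infinite only if $d\in B$. So (i) holds, and $\iota_k(o_B)=(\bs;\xi)$.

For (ii), first apply $\iota_k$ to a loop in $D_k$ that starts at $o_B$ and visits every $B$-pin. If $d\in B$, then $\xi=(o,\xi)$, so the current point consists of a free step followed by $\xi$. If $d\notin B$, we reach such a point as follows. Choose $v\in B\cap S_k$ and go through $T_B$ to a gate of $v$. Cross its shore with $p_{v,B}$ as the next entry. Once the first step is free, move the next entry to $o_B$ inside $D_{k+1}$. In both cases, we finish by moving the first step to $(y,s_k)$ through free steps, using Lemma~\ref{lem:free}(iii).
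\end{proof}

We can now dig a canal towards any point of infinite depth, one level at a time, in the manner of the lakes of Wada \cite{Yoneyama}.

\begin{lemma}\label{lem:canal}
If $x$ has infinite depth and $dRB$, then some path starting at $x$ has germ $B$ and meets points of finite depth at arbitrarily small times.
\end{lemma}

\begin{proof}
Let $u_i=(y_i,s_i)$ be the steps of $x$, and let $u_i^t$ be as in Lemma~\ref{lem:free}(ii). We first find continuous functions $t_i\colon[0,\infty)\to[0,1]$ and indices $m_0<m_1<\cdots$ such that:
\begin{itemize}
\item for each $t$, the steps $u_i^{t_i(t)}$ form a point $x(t)$ of the tower;
\item for each $i$, $t_i(t)\to0$ as $t\to\infty$;
\item $t_i(t)=1$ whenever $t\le j+1$ and $i\ge m_j$.
\end{itemize}

Suppose that infinitely many steps, with indices $i_0<i_1<\cdots$, are off the shore. Start with $t_i=0$ for $i<i_0$ and $t_i=1$ for $i\geq i_0$. During $[j,j+1]$, lower $t_i$ from $1$ to $0$ for $i=i_{j+1}-1,i_{j+1}-2,\dots,i_j$, in this order. An entry differs from the entry of $x$ only while the preceding step is free, because at the indices $i_j$ only the parameter moves. No radius falls below its value in $x$. So all constraints hold, and we take $m_j=i_{j+1}$.

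Otherwise, by Lemma~\ref{lem:shift}(i), we may assume that every step is on the shore. Say that the first one has index $k$. Put $t_i(t)=\min(1,2^{i-k-t})$ and $m_j=k+j+1$. The point $z(y_{i+1})$ moves by at most $t_{i+1}/2\le t_i$, while the radius of $u_i$ grows by $t_i$ or reaches $1$. Again all constraints hold.

During $[j,j+1]$, follow $x(t)$ with the entries after $y_{m_j}$ replaced by $\xi$. This is allowed because step $m_j$ is free, and the label stays in $B$. At time $j+1$, insert the paths of Lemma~\ref{lem:advance}(ii) at the levels $m_j+1,\dots,m_{j+1}$, keeping the earlier steps fixed. They add the free steps $u_i^1$ one at a time, and their set of labels is $B$. They change no entry or parameter of index at most $m_j$. So the resulting ray converges to $x$, and its reverse is the required path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Proposition~\ref{prop:forth}, it remains to check (back) and to count the path components of the fibres.

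Let $f(x)=w$ and $wRB$. If $x$ has infinite depth, use Lemma~\ref{lem:canal}. Otherwise, by Lemma~\ref{lem:shift}, we may assume that $x$ has a single entry $(z,e)\in G_k$, lying over some $Z_A$. If $d\notin\{w\}\cup B$, then $wR'B$. So (back) for $f_A$ gives a path from $e$ with germ $B$, and we lift it by Lemma~\ref{lem:corridor}(i). If $d\in\{w\}\cup B$, then $wR'\{\ell_B\}$. In the same way we get a path in $G_k$ that starts at $(z,e)$ and otherwise lies in a lake of kind $B$. Its points are compatible, so we can apply $\iota_k$. The germ of the resulting path is contained in $B$ by Lemma~\ref{lem:advance}(i), and it includes $B$ by Lemma~\ref{lem:wall}.

By Lemma~\ref{lem:canal} with $B=\{d\}$, every path component of a fibre contains a point of finite depth. Take such a point. Without changing its last entry, we can free its steps in increasing order of their indices. We can then move their entries to $o$ by Lemma~\ref{lem:free}(iii), and move all parameters to $(0,0)$. The last entry is now unconstrained. It remains to see that the dry points of $G_i$ with a given label have countably many path components. This is clear for $H$. Over $Z_A$ it follows from Lemma~\ref{lem:corridor}(ii), since $f_A$ is a realization.
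\end{proof}

\section{Euclidean completeness}\label{sec:compl}

A realization need not satisfy (return). We obtain this condition by giving up compactness.

\begin{proposition}\label{prop:global}
Every point $w$ of a germ frame lies in the range of a morphism on $Q\times[0,\infty)$ with Borel fibres.
\end{proposition}

\begin{proof}
We build realizations $Y_0\subseteq Y_1\subseteq\cdots$, where $Y_0$ has a point labelled $w$. A \emph{task} consists of a path component $K$ of a fibre of some $Y_i$, together with a pair $vRB$ such that $B$ contains the label of $K$. To carry it out, use Theorem~\ref{thm:local} to find a realization with a path $\pi$ that starts at a point labelled $v$ and has exactly the labels $B$ on $(0,1]$. Choose $t>0$ such that $\pi(t)$ has the label of $K$. Wedge this realization to the current one by identifying $\pi(t)$ with a point of $K$. Each $Y_i$ creates countably many tasks, so we can arrange that every task is carried out at some stage.

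Let $Y=\bigcup_iY_i\times[i,i+1]$ be the mapping telescope, labelled by the first coordinate. Every path in $Y$, and a neighbourhood of every point, projects into some $Y_i$. Moreover, every point lies in a slice $Y_i\times\{t\}$. So the labelling is a local morphism. For (return), we increase the second coordinate until the relevant task has been carried out, move inside $K$ to the wedge point, and follow $\pi$ backwards.

The space $Y$ is separable and locally compact. Its finite initial parts are compact ARs, and their interiors cover it. So it is a contractible ANR. By Theorem~\ref{thm:Q}, $Y\times Q\times[0,\infty)\cong Q\times[0,\infty)$. We pull the labelling back along the projection to $Y$, using Lemma~\ref{lem:morph}(i).
\end{proof}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
Let $M$ be $\R^n$ with $n\geq3$, or any non-compact connected PL manifold without boundary of dimension at least three. For every formula $\varphi$, the following are equivalent:
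\begin{enumerate}
\item $\ELR\vdash\varphi$;
\item $\varphi$ is valid in every locally path-connected space;
\item $\varphi$ is valid in $M$;
\item $\varphi$ is true throughout $M$ under every Borel valuation;
\item $\varphi$ is valid in every germ frame.
\end{enumerate}
Moreover, $\ELR$ is decidable.
\end{theorem}

\begin{proof}
Item (i) implies (ii) by Proposition~\ref{prop:sound}, and clearly (ii) implies (iii) and (iii) implies (iv). Suppose that $\varphi$ fails at a point $w$ of a germ frame. Compose the morphism of Proposition~\ref{prop:global} with the lifting map of Proposition~\ref{prop:manifold}. This gives a morphism on $M$ with Borel fibres and with $w$ in its range. By Lemma~\ref{lem:morph}, $\varphi$ fails in $M$ under a Borel valuation. So (iv) implies (v). Finally, (v) implies (i) by Proposition~\ref{prop:fmp}. The bound in that proposition leaves finitely many frames to check, which gives decidability.
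\end{proof}

Both hypotheses on $M$ are needed.

\begin{theorem}\label{thm:sharp}
A connected PL manifold without boundary has the logic $\ELR$ if and only if it is non-compact and has dimension at least three.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:main}. Suppose that $\dim M\le2$. Let $\alpha_1,\alpha_2,\alpha_3$ be the formulas $p_1$, $\neg p_1\wedge p_2$ and $\neg p_1\wedge\neg p_2$, and put $\delta=\bigwedge_i\gamma(\Box\alpha_i,\top)$. The formula $\gamma(\delta,q)\to q$ fails in $\R^3$, as is shown by three wedges that meet along a line. We check that it is valid in $M$. A point satisfying $\delta$ is accessible from three disjoint open sets, and so it lies in none of them. In dimension less than two there is no such point. In a planar chart, each triple of components of these sets has at most two such points, because $K_{3,3}$ is not planar. So $\val\delta$ is countable, and any path that witnesses $\gamma(\delta,q)$ is constant.

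Suppose next that $M$ is compact. Choose a finite connected simplicial graph $\Gamma$ whose first Betti number exceeds that of $M$. Let $V$ be its face poset, with the upset topology, and take a variable $p_v$ for each $v\in V$. Let $\chi$ be the conjunction of a formula saying that exactly one $p_v$ holds with the formulas
\[
p_v\to\Box\textstyle\bigvee_{u\ge v}p_u\qquad\text{and}\qquad p_v\to\gamma(p_v\vee p_u,p_u)\quad\text{($u,v$ comparable)}.
\]
Then $[\forall]\chi$ is satisfiable in $\Gamma$, so it is $\ELR$-consistent. If it were satisfiable in $M$, the valuation would define a continuous map $f\colon M\to V$. Each class $c\in H^1(\Gamma;\Z)$ determines a $\Z$-covering of $\Gamma$, and hence a $\Z$-covering $V_c\to V$ of face posets. Pulling these coverings back along $f$ gives a homomorphism $H^1(\Gamma;\Z)\to H^1(M;\Z)$, whose kernel contains some $c\ne0$. For this $c$, the map $f$ lifts to $M\to V_c$. The image of the lift is finite, since $M$ is compact. The last group of formulas makes this image closed under passing to comparable elements. But every component of $V_c$ is infinite, a contradiction.
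\end{proof}

\section{Conclusions}\label{sec:conc}

We have answered the question of \cite{LPR} for Euclidean spaces of dimension at least three. Their logic of interior and reachability is finitely axiomatized and decidable. It does not depend on the dimension, or on whether arbitrary sets or only Borel sets are allowed. Among connected PL manifolds without boundary, it belongs exactly to the non-compact ones of dimension at least three.

The paper does not axiomatize the logics of the line, of the plane or of compact manifolds. Theorem~\ref{thm:sharp} shows only that they are strictly stronger than $\ELR$. Our models are far from polyhedral, so the results also say nothing about polyhedral valuations in a fixed dimension. A natural next step is the language of \cite{GF} with the Cantor derivative. It can require a point to be isolated in its fibre, and the lifting maps used here do not preserve this property.

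\end{document}
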